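# Reverse Logistic Regression Without Convex Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pooling Monte Carlo samples from several unnormalized densities requires estimates of their normalizing constants. Geyer (1991) proposed reverse logistic regression for this purpose. He proved it strongly consistent when the densities are connected by overlaps, each sample obeys the strong law of large numbers, and the sampling fractions stay away from zero. We give a short, self-contained proof. One algebraic identity bounds the error of the estimator, for any data, by a ratio of two sums of bounded terms, and the strong law sends this ratio to zero. No limiting likelihood, Hessian, or convex analysis is involved. The identity also gives uniqueness and, when the sampling fractions converge and the score obeys a central limit theorem, asymptotic normality. Two clauses of the original theorems, on finite-sample existence and on the centering of the normal limit, are false as printed, and we replace each by a necessary and sufficient condition. If the samples avoid overlaps of measure zero, consistency needs no restriction on the sampling fractions, only that every sample size tend to infinity.

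## 1 Introduction

A Markov chain sampler needs only an unnormalized density, so a Monte Carlo study often produces samples from several distributions whose normalizing constants are unknown. Let $h_1,\dots,h_m$, with $m\ge2$, be finite nonnegative measurable functions such that
$$0<z_j=\int h_j\,d\mu<\infty .$$
Let $P_j$ have density $f_j=h_j/z_j$, and write $E_j$ for its expectation. The $j$th sampler supplies points $X_{1j},\dots,X_{n_jj}$. With $n=(n_1,\dots,n_m)$ and $|n|=\sum_j n_j$, the pooled points represent the mixture
$$f_{\text{mix}}=\sum_{j=1}^m\frac{n_j}{|n|}\,\frac{h_j}{z_j}. \tag{1}$$
Reweighting them to another distribution requires the ratios of the $z_j$.

Geyer (1991, revised 1994) estimated these ratios by regressing the label of each point on its position. The same estimator arises in biased sampling (Vardi, 1985) and in chemical physics (Shirts and Chodera, 2008). Its large-sample theory was obtained from convexity by Gill, Vardi and Wellner (1988) for independent samples and by Geyer for dependent ones. Doss and Tan (2014) and Roy, Tan and Flegal (2018) treat a weighted version. Li, Van Koten, Dinner and Thiede (2023) supply details and corrections to the central limit theory. Finite-sample tail bounds for independent samples are given by Clémençon and Laforgue (2022) and Micaletto (2026).

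When $m=2$ consistency is easy, because the estimator is the root of a monotone function of one variable. For general $m$, Geyer constructs a limiting log likelihood and shows that it is finite and twice differentiable with a unique maximizer. He then invokes convergence theorems for concave functions and their maximizers.

We prove his consistency theorem (Theorem 1) and his normality theorem (Theorem 2) by comparing the score at the estimate directly with the score at the truth. The consistency assertion is proved under exactly his hypotheses. Two other clauses of the 1991 text need repair. His finite-sample condition gives uniqueness but not existence. His normal limit, proved in one parametrization, passes to the other only if the sampling fractions converge fast enough. Section 3 gives counterexamples to both clauses, and Theorems 1 and 2 say precisely when each holds.

All of the proofs rest on one identity, which is derived in the next section.

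## 2 Reverse Logistic Regression

We keep Geyer's notation and the letters of his conditions. Throughout, $n_j\ge1$ and $h_j(X_{ij})>0$, without which the log likelihood below is not finite. Points where every $h_j$ vanishes are discarded. The true parameter $\psi_0$ has coordinates $-\log z_j$, and $a_n$ has coordinates $\log(n_j/|n|)$. Put
$$p_j(x,\eta)=\frac{h_j(x)e^{\eta_j}}{\sum_k h_k(x)e^{\eta_k}},\qquad g_n(\eta)=\sum_{j=1}^m\sum_{i=1}^{n_j}\log p_j(X_{ij},\eta), \tag{2}$$
and $l_n(\psi)=g_n(\psi+a_n)$.

These functions are unchanged when a multiple of $u=(1,\dots,1)'$ is added to the parameter. The estimators $\hat\psi_n$ and $\hat\eta_n$ are the maximizers of $l_n$ and $g_n$ whose coordinates sum to zero. (Set them to zero if no unique such maximizer exists.) We write $\Pi=I-\frac1m uu'$ for the projection onto vectors with sum zero. If $\sum_x$ denotes a sum over all $|n|$ sample points, with repetitions, the score is
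$$\frac{\partial g_n(\eta)}{\partial\eta_r}=n_r-\sum_x p_r(x,\eta). \tag{3}$$

A *cut* is an ordered pair $(J,K)$ of nonempty complementary subsets of $\{1,\dots,m\}$. For a vector $v$ let $\operatorname{osc}v=\max_r v_r-\min_r v_r$. Sorting the coordinates and splitting them at the widest of the $m-1$ gaps gives a cut with
$$v_j-v_k\ge\frac{\operatorname{osc}v}{m-1},\qquad j\in J,\ k\in K. \tag{4}$$

Now compare two parameter values $\eta$ and $\eta+t$. Use the free additive constant to make $\max_r t_r=0$, and put $d=\operatorname{osc}t$ and $y_r=e^{t_r}$. The $y_r$ then range from $e^{-d}$ to $1$. Writing $p_r$ for $p_r(x,\eta)$ and using $\sum_s p_s=1$,
$$p_r(x,\eta+t)-p_r=\frac{p_ry_r}{\sum_l p_ly_l}-p_r=\sum_{s=1}^m\frac{p_rp_s}{\sum_l p_ly_l}\,(y_r-y_s). \tag{5}$$
The denominator lies in $[e^{-d},1]$. In particular,
$$|p_r(x,\eta+t)-p_r(x,\eta)|\le e^{\operatorname{osc}t}-1. \tag{6}$$

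Suppose that $\eta+t$ maximizes $g_n$, so that $\sum_x p_r(x,\eta+t)=n_r$. Summing (5) over the sample gives the exact equation
$$\frac{\partial g_n(\eta)}{\partial\eta_r}=\sum_{s=1}^m W_{rs}\,(y_r-y_s),\qquad w_{rs}(\eta)\le W_{rs}=W_{sr}\le e^{d}\,w_{rs}(\eta), \tag{7}$$
where
$$W_{rs}=\sum_x\frac{p_rp_s}{\sum_l p_ly_l},\qquad w_{rs}(\eta)=\sum_x p_rp_s .$$
The lower bound on $W_{rs}$ does not involve $t$. It holds however far the maximizer is from $\eta$, and this is what makes the proofs short.

### 2.1 Identifiability

Let $A_{jk}$ be the set on which $h_j$ and $h_k$ are both positive. In terms of cuts, Geyer's two overlap conditions read as follows.

**Condition A** *For every cut there are $j\in J$ and $k\in K$ with $\mu(A_{jk})>0$.*

**Condition B** *For every cut there are $j\in J$ and $k\in K$ such that $A_{jk}$ contains a sample point.*

Existence depends also on which sample the point comes from. The relevant condition is that of Vardi (1985).

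**Condition B′** *For every cut there are $j\in J$ and $k\in K$ such that $A_{jk}$ contains a point of the $j$th sample.*

Condition B′ implies Condition B, and all three conditions hold if the $h_j$ are positive on the same set. For a cut define
$$D_J(\eta)=\sum_{j\in J}\frac{\partial g_n(\eta)}{\partial\eta_j},\qquad V_J(\eta)=\sum_{j\in J}\sum_{k\in K}w_{jk}(\eta).$$
Condition B says that every $V_J(\eta)$ is positive.

**Lemma 1** *Suppose Condition B holds and $\hat\eta$ maximizes $g_n$. Then for every $\eta$,*
$$1-e^{-\operatorname{osc}(\hat\eta-\eta)}\le(m-1)\max_{(J,K)}\frac{D_J(\eta)}{V_J(\eta)}. \tag{8}$$

*Proof.* Take $t=\hat\eta-\eta$, shifted to have maximum zero, and take the cut (4) for $y$. Sum (7) over $r\in J$. The terms with $s\in J$ cancel by symmetry, leaving
$$D_J(\eta)=\sum_{j\in J}\sum_{k\in K}W_{jk}(y_j-y_k)\ge V_J(\eta)\,\frac{1-e^{-d}}{m-1}.\qquad\square$$

### 2.2 Consistency

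Limits are taken along a nonrandom sequence of vectors $n$ with $|n|\to\infty$. Any dependence within or between the samples is allowed, provided each obeys the strong law.

**Condition C** *For each $j$ and each $P_j$-integrable $\phi$,*
$$\frac1{n_j}\sum_{i=1}^{n_j}\phi(X_{ij})\xrightarrow{\text{a.s.}}E_j\phi(X)\qquad\text{as }n_j\to\infty .$$

**Theorem 1** (a) *Suppose Condition B holds. Then each of $g_n$ and $l_n$ has at most one maximizer with sum zero, and it has one if and only if Condition B′ holds.*

(b) *Suppose Conditions A and C hold and*
$$\liminf_{|n|\to\infty}\frac{n_j}{|n|}>0,\qquad j=1,\dots,m. \tag{9}$$
*Then, with probability one, Condition B′ holds for all large $|n|$ and $\hat\psi_n\to\Pi\psi_0$.*

This theorem and the two that follow are proved in the appendix.

### 2.3 Asymptotic Normality

**Condition D** *For each $j$, $n_j/|n|\to\nu_j>0$.*

Put $a_j=\log\nu_j$ and $\eta_0=\psi_0+a$. (The 1991 text misprints this as $\psi_0-a$.)

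**Condition E** $\ |n|^{-1/2}\,\nabla g_n(\eta_0)\xrightarrow{\mathcal D}N(0,A)$.

For a symmetric array $w$, let $L(w)$ be the symmetric matrix defined by
$$(L(w)v)_r=\sum_s w_{rs}(v_r-v_s).$$
Geyer's matrix $B$ is $L(b)$, where
$$b_{rs}=\sum_{j=1}^m\nu_jE_j\,p_r(X,\eta_0)\,p_s(X,\eta_0).$$

**Theorem 2** *Suppose Conditions A, C, and D hold. Then $-|n|^{-1}\nabla^2g_n(\eta_0)\to B$ almost surely, and $B$ has Moore–Penrose inverse*
$$B^+=\left(B+\tfrac1m uu'\right)^{-1}-\tfrac1m uu'. \tag{10}$$
*If Condition E also holds, then*
$$\sqrt{|n|}\,(\hat\eta_n-\Pi\eta_0)\xrightarrow{\mathcal D}N(0,B^+AB^+), \tag{11}$$
*and*
$$\sqrt{|n|}\,(\hat\psi_n-\Pi\psi_0)\xrightarrow{\mathcal D}N(0,B^+AB^+) \tag{12}$$
*holds if and only if $\sqrt{|n|}\,\Pi(a_n-a)\to0$. If instead Condition E holds with $\nabla l_n(\psi_0)$ in place of $\nabla g_n(\eta_0)$, then (12) holds without this requirement.*

The requirement on $a_n$ is met, for example, when $n_j=\nu_j|n|+O(1)$.

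### 2.4 Unbalanced Samples

The bound (8) measures each cut on its own scale, so it remains useful when the sample sizes have different orders of magnitude. The following supplement is not needed for Theorems 1 and 2.

**Theorem 3** *Suppose Conditions A and C hold and, almost surely, no sample point lies in a set $A_{jk}$ with $\mu(A_{jk})=0$. Then the conclusion of Theorem 1(b) holds whenever $\min_j n_j\to\infty$.*

The added assumption is automatic if the $h_j$ are positive on the same set, or if each $X_{ij}$ has a density with respect to $\mu$.

## 3 Examples

A two-point model shows that both repairs are necessary. Let $\mu$ be counting measure on $\{0,1\}$, and let
$$h_1(0)=1,\qquad h_1(1)=0,\qquad h_2(0)=h_2(1)=\tfrac12 .$$
Then $\psi_0=0$. The first sample consists of zeros, so Conditions A and B always hold. If the second sample contains $T$ zeros, then
$$g_n(\eta)=n_1\log p_1(0,\eta)+T\log p_2(0,\eta).$$

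When $T=0$ this is strictly increasing in $\eta_1-\eta_2$ and has no maximizer. Under independent sampling that happens with probability $2^{-n_2}$. Hence Condition B does not give existence. Failures of this kind are known; see Vardi (1985) and Micaletto (2026, Theorem 7).

When $T>0$, the likelihood equation gives
$$\hat\psi_{n1}-\hat\psi_{n2}=\log\frac{n_2}{2T}.$$
Take $n_1=n_2+\lfloor2\sqrt{n_2}\rfloor$, and let the $X_{i2}$ be independent with $\Pr(X_{i2}=0)=\frac12(1+i^{-1/2})$. Conditions C and D hold, with $\nu_1=\nu_2=\frac12$. By the Lindeberg theorem, $(2T-n_2)/\sqrt{n_2}$ converges in law to $N(2,1)$. The first coordinate of $\nabla g_n(\eta_0)$ is $(n_1-2T)/3$ and the second is its negative, so Condition E holds too. Yet
$$\sqrt{n_2}\,(\hat\psi_{n1}-\hat\psi_{n2})\xrightarrow{\mathcal D}N(-2,1).$$
Hence Conditions A, C, D, and E do not imply (12).

## 4 Discussion

The difficulty in proving consistency is to exclude a maximizer far from the truth, where the curvature of $g_n$ may be nearly zero. The convexity proofs do this by passing to a limiting function. For general $m$, Micaletto (2026) does it by localization in the norm of the Hessian and a matrix Chernoff bound, which also yields tail probabilities for independent samples. Here it is done by observing that an average of numbers at most one is at most one. That is the inequality $W_{rs}\ge w_{rs}(\eta)$ in (7).

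Several parts of the original consistency proof therefore have no counterpart here. There is no expected log likelihood to be proved finite and no differentiation under an integral. Neither the sample Hessian nor the limiting Hessian is examined. No theorem on convergence of maximizers is used, and no subsequence of sampling fractions is extracted. Concavity is never used at all, and Theorems 1 and 2 need Condition C only for bounded functions. For normality, equation (7) replaces the Taylor expansion and its bound on third derivatives.

The right side of (8) can be computed at any trial value $\eta$. Under Condition B′ it therefore also bounds the numerical error of an iterative maximization of $g_n$. The argument gives no tail probabilities by itself, and, as in the original, Condition E must be verified separately for the sampler in use.

## Acknowledgements

The formulation of Theorems 1 and 2, and the calculation showing that the score is centered at the truth, come from Geyer (1991). The existence criterion is Vardi's (1985), and the argument for it follows the classical one for paired comparisons (Zermelo, 1929; Ford, 1957). Summing likelihood equations over level sets of the estimation error is also a device from paired comparisons (Simons and Yao, 1999; Han, Xu and Chen, 2023). For the scaling of strictly positive matrices, Landa (2022) likewise turns a uniqueness proof into a stability bound. That $B$ is a graph Laplacian is known; see, for example, Micaletto (2026). The partition in the proof of Theorem 3 is a standard bracketing argument. What we have not seen elsewhere is the use of (5) with the normalization $\max_r t_r=0$, the resulting global bound (8), and Theorem 3 for general $m$.

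## A Proofs

Throughout the appendix, $\eta_n=\psi_0+a_n$, so that
$$p_r(x,\eta_n)=\frac{n_rf_r(x)}{\sum_l n_lf_l(x)}. \tag{13}$$
Since the $p_r$ sum to one, (3) gives
$$D_J(\eta)=\sum_{j\in J}\sum_{k\in K}\left[\sum_{i=1}^{n_j}p_k(X_{ij},\eta)-\sum_{i=1}^{n_k}p_j(X_{ik},\eta)\right]. \tag{14}$$

**Proof of Theorem 1.** (a) It suffices to treat $g_n$, of which $l_n$ is a translate. If $\eta$ and $\hat\eta$ are both maximizers, then every $D_J(\eta)$ is zero, and (8) shows that they differ by a constant.

Suppose Condition B′ holds. Let $c$ be the largest of the finitely many numbers $\log[h_j(X_{ij})/h_k(X_{ij})]$ with $X_{ij}\in A_{jk}$. Given $\eta$, take the cut (4) for $-\eta$ and the point $X_{ij}\in A_{jk}$ that Condition B′ provides for it. No term of $g_n$ is positive, so
$$g_n(\eta)\le\log p_j(X_{ij},\eta)\le c+\eta_j-\eta_k\le c-\frac{\operatorname{osc}\eta}{m-1}.$$
Since $\operatorname{osc}$ is a norm on the vectors with sum zero, the continuous function $g_n$ attains its maximum there.

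Conversely, suppose $\hat\eta$ is a maximizer and Condition B′ fails for $(J,K)$. Then every $p_k$ with $k\in K$ vanishes on the samples indexed by $J$. By (14) and $D_J(\hat\eta)=0$, every $p_j$ with $j\in J$ vanishes on the other samples. Thus $V_J(\hat\eta)=0$, contrary to Condition B.

(b) We show that at $\eta=\eta_n$ the numerators in (8) are $o(|n|)$ and the denominators are of order $|n|$. By (9) there is a $\delta>0$ with $n_j\ge\delta|n|$ for all $j$ and all $n$ in the sequence.

For the numerators, put
$$\Delta_{jr}(\eta)=\frac1{n_j}\sum_{i=1}^{n_j}p_r(X_{ij},\eta)-E_jp_r(X,\eta).$$
By (13), $\sum_j n_jE_jp_r(X,\eta_n)=\int n_rf_r\,d\mu=n_r$. Hence
$$\frac{\partial g_n(\eta_n)}{\partial\eta_r}=-\sum_{j=1}^m n_j\Delta_{jr}(\eta_n).$$
The sequence $\eta_n$ is bounded. So for $\varepsilon>0$ there is a fixed finite set that comes within $\varepsilon$ of every $\eta_n$, as measured by $\operatorname{osc}$. Condition C at the points of this set, together with (6), gives $\limsup|\Delta_{jr}(\eta_n)|\le2(e^\varepsilon-1)$ almost surely. Taking $\varepsilon=1,\frac12,\frac13,\dots$ shows that $D_J(\eta_n)/|n|\to0$ almost surely for every cut.

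For the denominators, fix a cut and take $j$ and $k$ from Condition A. By (13), $p_r(x,\eta_n)\ge\delta\,p_r(x,\psi_0)$. Keeping only the $j$th sample,
$$\frac{V_J(\eta_n)}{|n|}\ge\frac{\delta^3}{n_j}\sum_{i=1}^{n_j}p_j(X_{ij},\psi_0)\,p_k(X_{ij},\psi_0)\xrightarrow{\text{a.s.}}\delta^3E_j\,p_j(X,\psi_0)\,p_k(X,\psi_0)>0 .$$
In particular, the $j$th sample eventually contains a point of $A_{jk}$.

There are finitely many cuts. So, almost surely, Condition B′ eventually holds and the estimators exist by (a). Then (8) gives
$$\operatorname{osc}(\hat\psi_n-\psi_0)=\operatorname{osc}(\hat\eta_n-\eta_n)\to0.\qquad\square$$

**Proof of Theorem 2.** Differentiating (3) gives $-\nabla^2g_n(\eta)=L(w(\eta))$. Conditions C and D give $w(\eta_0)/|n|\to b$ almost surely, which proves the first assertion. Since $\eta_n\to\eta_0$, (6) gives $w(\eta_n)/|n|\to b$ as well.

If $Bv=0$, take the cut (4) for $v$ and sum the coordinates of $Bv$ over $J$ to get
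$$0=\sum_{j\in J}\sum_{k\in K}b_{jk}(v_j-v_k)\ge\frac{\operatorname{osc}v}{m-1}\sum_{j\in J}\sum_{k\in K}b_{jk}.$$
The last sum is positive by Condition A, so $v$ is a multiple of $u$. Thus the symmetric matrix $B$ annihilates $u$ and is invertible on its orthogonal complement. The matrix $B+\frac1m uu'$ fixes $u$ and agrees with $B$ on that complement, which proves (10).

Now let $\eta$ stand for either $\eta_0$ or $\eta_n$. Apply (7) with $t=\hat\eta_n-\eta$, shifted to have maximum zero. By Theorem 1, $d\to0$ almost surely. By the mean value theorem, $y_r-y_s=\xi_{rs}(t_r-t_s)$ with $\xi_{rs}=\xi_{sr}\in[e^{-d},1]$, where we take $\xi_{rs}=1$ if $t_r=t_s$. So (7) reads
$$\nabla g_n(\eta)=|n|\,B_nt,\qquad B_n=L\big((\xi_{rs}W_{rs}/|n|)_{r,s}\big).$$
Each $\xi_{rs}W_{rs}$ is within a factor $e^d$ of $w_{rs}(\eta)$, so $B_n\to B$ almost surely. Hence $B_n+\frac1m uu'$ is eventually invertible. Because $B_nu=0$ and $u'\nabla g_n=0$,
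$$\sqrt{|n|}\,(\hat\eta_n-\Pi\eta)=\left[\left(B_n+\tfrac1m uu'\right)^{-1}-\tfrac1m uu'\right]\frac{\nabla g_n(\eta)}{\sqrt{|n|}},$$
and the bracket tends to $B^+$.

With $\eta=\eta_0$, Slutsky's theorem gives (11). With $\eta=\eta_n$ it gives the last sentence of the theorem, since $\hat\eta_n-\Pi\eta_n=\hat\psi_n-\Pi\psi_0$ and $\nabla g_n(\eta_n)=\nabla l_n(\psi_0)$.

Finally, once the estimators exist, the left sides of (11) and (12) differ by the nonrandom vector $\sqrt{|n|}\,\Pi(a_n-a)$. If it tends to zero, (11) implies (12). If (11) and (12) both hold, it is bounded by tightness, and each of its limit points is zero because the two limit laws have the same mean. $\square$

**Proof of Theorem 3.** Evaluate every $p_r$ at $\eta_n$, and let $\mathbb P_j$ denote the average over the $j$th sample. Fix a cut. By assumption, only pairs with $\mu(A_{jk})>0$ contribute to (14), and by Condition A there is at least one. Fix such a pair and put $n_*=\min(n_j,n_k)$. By Condition C the $j$th sample eventually meets $A_{jk}$. As the cut was arbitrary, Condition B′ eventually holds. By (8) it now suffices to show that, almost surely, the bracket in (14) is $o(n_*)$ and $\liminf V_J(\eta_n)/n_*>0$.

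For $\varepsilon>0$, divide the sample space into countably many *cells* according to the values of $\lfloor\varepsilon^{-1}\log f_l(x)\rfloor\in\mathbb Z\cup\{-\infty\}$, $l=1,\dots,m$. By (13), each $p_r$ varies over a cell by a factor of at most $e^{2\varepsilon}$, whatever $n$ is.

Consider the bracket. By (13), $n_jE_jp_k=n_kE_kp_j$. By symmetry in $j$ and $k$, it is therefore enough to show that $\mathbb P_j\phi_n-E_j\phi_n\to0$ for $\phi_n=n_jp_k/n_*$. Where $f_j>0$ we have $\phi_n\le G=1+f_k/f_j$, and $E_jG\le2$.

Choose finitely many cells of positive $P_j$-measure whose union $U$ satisfies $E_j(G1_{U^c})<\varepsilon$. Eventually $\mathbb P_j(G1_{U^c})<\varepsilon$, and the empirical mass of each chosen cell is within a factor $e^\varepsilon$ of its true mass. Then $\mathbb P_j(\phi_n1_U)$ is within a factor $e^{3\varepsilon}$ of $E_j(\phi_n1_U)\le2$, so
$$|\mathbb P_j\phi_n-E_j\phi_n|\le2(e^{3\varepsilon}-1)+\varepsilon .$$
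Letting $\varepsilon\to0$ along a sequence proves the first claim.

For the second claim, take $\varepsilon=1$ and a cell $Q\subset A_{jk}$ with $\mu(Q)>0$. Let $R$ be the set of indices $r$ with $f_r>0$ on $Q$. There is a $\beta$ such that $1/\beta\le f_r\le\beta$ on $Q$ for all $r\in R$. For each $n$ choose $l\in R$ with $n_l$ largest. Then on $Q$,
$$p_r\ge\frac{n_r}{m\beta^2n_l},\qquad r\in R .$$
One of $j$ and $k$ lies on the opposite side of the cut from $l$. Keeping only that pair of indices in $V_J$, and only the points of the $l$th sample that lie in $Q$, gives
$$V_J(\eta_n)\ge n_l\,\mathbb P_l(Q)\cdot\frac{n_*}{m^2\beta^4n_l}\ge\frac{n_*}{m^2\beta^4}\min_{r\in R}\mathbb P_r(Q).$$
The minimum converges almost surely to $\min_{r\in R}P_r(Q)>0$. $\square$
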